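# DETERMINISTIC PIVOTING WITH $O(n^2)$ COMPARISONS AND QUASI-POLYNOMIAL GROWTH FACTOR

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a deterministic pivoting strategy for Gaussian elimination whose pivot search takes $O(n^2)$ operations in the worst case and whose growth factor, in exact arithmetic, is at most $n^{(1/2+o(1))\ln n}$. It applies to every real nonsingular matrix, with row and column exchanges. It also applies to every real symmetric matrix, with symmetric exchanges and pivots of order 1 or 2, and then yields a test for the inertia. A second strategy also bounds all multipliers by a constant. It carries out threshold rook pivoting, for any fixed threshold in $(1,2]$, with $O(n^2\log n)$ comparisons in the worst case.

## 1. INTRODUCTION AND BASIC NOTATIONS

A pivoting strategy for Gaussian elimination (GE) is judged by its growth factor and by the cost of searching for the pivots. Peña [14] showed that both can be kept small when checking whether a $Z$-matrix is a nonsingular $M$-matrix. His test spends $O(n^2)$ operations beyond GE, and its growth factor is at most $n-1$ whether or not the matrix passes (see [2] for a faster test under diagonal dominance). He contrasted this with the test for symmetric matrices based on the signs of the pivots, whose growth is uncontrolled on indefinite matrices. His argument rests on the sign pattern of a $Z$-matrix. Here we ask what the same $O(n^2)$ operations can guarantee when nothing is known about the signs.

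The classical strategies offer a choice between two drawbacks (cf. Chapters 9 and 11 of [10]). Partial pivoting and its symmetric counterpart, due to Bunch and Kaufman [5], use $O(n^2)$ comparisons, but their growth bounds are $2^{n-1}$ and $2.57^{n-1}$. Complete pivoting has growth at most $n^{\frac14\ln n+O(1)}$ [16], with the constant $\frac14$ lowered to about $0.208$ in [3], and its symmetric counterpart has a similar bound [4], [6]. Both use of the order of $n^3$ comparisons.

Rook pivoting [13] is usually cheap, and Foster [8] bounded its growth by $1.5\,n^{\frac34\ln n}$. In the worst case, however, it again uses of the order of $n^3$ comparisons. So does its symmetric version [1], introduced because the multipliers of [5] are unbounded. The strategies of [7] and [11] imitate complete pivoting by means of a random sketch, and their guarantees are probabilistic. To our knowledge, no deterministic strategy with $O(n^2)$ worst-case search cost was known to have subexponential growth.

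We present two strategies, with the following worst-case bounds.

| Strategy | Operations added to GE | Growth factor | Multipliers |
|---|---|---|---|
| Algorithm 2.3 | $O(n^2)$ | $n^{\frac12\ln n+O(\ln\ln n)}$ | not bounded |
| Algorithm 2.4 (fixed threshold) | $O(n^2\log n)$ | $n^{\frac12\ln n+O(1)}$ | at most 4 |

The bounds hold for all real symmetric matrices, with pivots of order 1 or 2, and for all real nonsingular matrices, with row and column exchanges. Thus a guarantee of the type known for complete pivoting is available at the order of cost of partial pivoting.

All statements refer to exact arithmetic, and the constants have not been optimized. We do not obtain polynomial growth. Shah and Urschel [15] have shown that the worst-case growth of complete and rook pivoting is itself quasi-polynomial.

Several ingredients come from earlier work. The final choice of the pivot block is a variant of the rule of [5]. Thresholds in the rook search are used in [9]. Foster [8] proposed searching only when an entry exceeds a tolerance, and he bounded the growth by applying a determinant inequality to the largest pivots. Keeping the unfinished part of a search on a stack is the idea of the nearest-neighbor chain in clustering (cf. [12]). What is new is the use of determinants to bound the *total length of the searches*, together with thresholds and a stack rule for which this is possible.

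Section 2 describes the strategies, Section 3 bounds the growth factor and Section 4 bounds the cost. We denote by $\|A\|$ the largest absolute value of an entry of $A$, and by $A[\alpha]$ the principal submatrix with index set $\alpha$. We write $\log^+x=\max\{\log x,0\}$, with $\log^+0=0$.

## 2. PIVOTING STRATEGIES AND TEST

Let $A\neq0$ be a real symmetric $n\times n$ matrix. Nonsymmetric matrices will be reduced to this case in Corollary 4.3. It is convenient not to reorder rows and columns and to keep all matrices of order $n$. An index is *active* if it has not yet been used in a pivot.

Put $A^{(1)}=A$. At step $k$ we choose a set $\alpha_k$ of $w_k\in\{1,2\}$ active indices. Let $D_k=A^{(k)}[\alpha_k]$ and let $C_k$ be formed by the columns $\alpha_k$ of $A^{(k)}=(a^{(k)}_{ij})$. We set

$$L_k=C_kD_k^{-1},\qquad E_k=C_kL_k^T=L_kD_kL_k^T,\qquad A^{(k+1)}=A^{(k)}-E_k .$$

The entries of $L_k$ are the *multipliers*. If an active row $i$ is zero, we also allow a *null step*, in which $\alpha_k=\{i\}$, $D_k=0$, $E_k=0$ and $L_k$ is the $i$th coordinate vector.

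The rows and columns of $A^{(k)}$ with inactive indices vanish. After $q\le n$ steps no index is active, and

$$(2.1)\qquad A^{(k)}=E_k+\dots+E_q,\qquad A^{(q+1)}=0 .$$

The matrix $L_k$ has an identity block in the rows $\alpha_k$ and zeros in the rows $\alpha_1,\dots,\alpha_{k-1}$.

Let $r_i^{(k)}=\max_j|a_{ij}^{(k)}|$. A *scan* of row $i$ finds $r_i^{(k)}$ and the first position where it is attained, using fewer than $n$ comparisons. Both strategies use the following procedure, which depends on a threshold function $\varphi$ with $\varphi(\lambda)>\lambda$ for $\lambda>0$.

**Algorithm 2.1** (choice of $\alpha_k$, given an active starting index $i$). *The superscript $(k)$ is omitted.*

- (I) *Scan row $i$. If $r_i=0$, perform a null step and stop.*
- (II) *Let $\lambda=r_i$, and let $j$ be the position found in the scan of row $i$, so that $|a_{ij}|=\lambda$. Scan row $j$ and let $\sigma=r_j$. If $\sigma>\varphi(\lambda)$, replace $i$ by $j$ and repeat* (II). *We call this a* move *with data $(i,j,\lambda,\sigma)$.*
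- (III) *Otherwise, apply the first of the following cases that holds:*
  - (III.A) *If $|a_{ii}|\sigma\ge\lambda^2/2$, take $\alpha_k=\{i\}$.*
  - (III.B) *If $|a_{jj}|\ge\sigma/2$, take $\alpha_k=\{j\}$.*
  - (III.C) *Take $\alpha_k=\{i,j\}$.*

By symmetry $\sigma\ge\lambda$. Every move increases $\lambda$, so the procedure ends. A step with $h$ moves uses at most $h+2$ scans. We denote by $\lambda_k,\sigma_k$ the final values of $\lambda,\sigma$ at step $k$, with $\lambda_k=\sigma_k=0$ for a null step.

**Lemma 2.2.** *Suppose that step $k$ is not null and let $\rho=\sigma_k/\lambda_k$. Then*

$$|\det D_k|\ge\Big(\frac{\sigma_k}{2\rho^2}\Big)^{w_k},\qquad \|L_k\|\le2\rho,\qquad \|E_k\|\le4\sigma_k,$$

*and $r_l^{(k+1)}\le(1+4\rho)\,r_l^{(k)}$ for every $l$. If $w_k=2$, then $\det D_k<0$.*

*Proof.* In case (III.A), $|a_{ii}|\ge\lambda^2/(2\sigma)=\sigma/(2\rho^2)$. Hence $\|L_k\|\le\lambda/|a_{ii}|\le2\rho$ and $\|E_k\|\le2\rho\lambda=2\sigma$. In case (III.B), $|a_{jj}|\ge\sigma/2$, $\|L_k\|\le2$ and $\|E_k\|\le2\sigma$.

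In case (III.C) we have $i\ne j$, because $i=j$ implies (III.A). Also $|a_{ii}a_{jj}|<\lambda^2/4$, so $\det D_k<-\frac34\lambda^2$, which gives the bound on the determinant. A row $(u,v)$ of $C_k$ satisfies $|u|\le\lambda$ and $|v|\le\sigma$. The corresponding row of $L_k$ is

$$(ua_{jj}-va_{ij},\ va_{ii}-ua_{ij})/\det D_k ,$$

and its entries have absolute values at most $2\rho$ and $2$. Therefore $\|E_k\|\le2\rho\lambda+2\sigma=4\sigma$.

In every case, an entry in row $l$ of $E_k=C_kL_k^T$ is a sum of at most two terms, each bounded by $2\rho\,r_l^{(k)}$. $\square$

The first strategy ignores entries that have not grown. Among moderately large entries it moves only for a gain of a factor $n$, and among very large ones it moves for a gain of a factor 2.

**Algorithm 2.3.** *Let $n\ge10$ and $\xi=n^{4\ln\ln n}$. Compute $\|A\|$. At each step apply Algorithm 2.1, from any active starting index, with*

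$$\varphi(\lambda)=\max\big\{\|A\|,\ 2\lambda,\ \min\{n\lambda,\ \xi\|A\|\}\big\}.$$

Since $\sigma_k\le\varphi(\lambda_k)$, this strategy satisfies

$$(2.2)\qquad \sigma_k>\|A\|\ \Rightarrow\ \sigma_k\le n\lambda_k,\qquad\quad \sigma_k>\xi\|A\|\ \Rightarrow\ \sigma_k\le2\lambda_k .$$

The second strategy uses a constant threshold at all magnitudes. Its starting indices must be chosen with care, as Example 4.5 will show.

**Algorithm 2.4.** *Let $n\ge2$ and $1<\theta\le2$. At each step apply Algorithm 2.1 with $\varphi(\lambda)=\theta\lambda$. Keep a stack of records, initially empty, as follows.*

- (I) *At the beginning of step $k$, remove the top record $(i,j,\lambda,\sigma)$ and scan row $i$. If $r_i^{(k)}\ge\lambda/(5n^2)$, the record is* used *and $i$ is the starting index. Otherwise it is* discarded, *and the next record is examined. If there is no record left to examine, start from the first active index.*
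- (II) *When a move with data $(i,j,\lambda,\sigma)$ is made, push these data as a record if the stack is empty, or if the top record $(i',j',\lambda',\sigma')$ satisfies $\lambda\ge25\sigma'$.*

Here $\sigma_k\le\theta\lambda_k$ for all $k$, so Lemma 2.2 gives

$$(2.3)\qquad \|L_k\|\le2\theta,\qquad r_l^{(k+1)}\le9\,r_l^{(k)}\quad\text{for all }k,l .$$

Either strategy provides a test for the inertia of $A$. By (2.1), $A$ is congruent to $\operatorname{diag}(D_1,\dots,D_q)$. Each pivot of order 1 contributes its sign, and each pivot of order 2 contributes one positive and one negative eigenvalue. Apart from the search, the test costs the $n^3/3+O(n^2)$ arithmetic operations of symmetric GE. Applied to $A-tI$, it counts the eigenvalues of $A$ smaller than $t$.

## 3. GROWTH FACTOR

We define the growth factor by

$$g:=\max_k\|A^{(k)}\|\,/\,\|A\|.$$

By (2.1), $g\le\sum_k\|E_k\|/\|A\|$. The next inequality will control both this sum and the cost of Algorithm 2.3.

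**Lemma 3.1.** *Let $K$ be a nonempty set of steps, chosen by Algorithm 2.1, and let $m=\sum_{k\in K}w_k$. Then*

$$\prod_{k\in K}|\det D_k|\le\Big(\sqrt m\,\|A\|+4\sum_{k\notin K}w_k\sigma_k\Big)^m .$$

*Proof.* Let $\beta=\bigcup_{k\in K}\alpha_k$. By (2.1),

$$H:=\sum_{k\in K}E_k[\beta]=A[\beta]-\sum_{k\notin K}E_k[\beta].$$

List the indices of $\beta$ in the order of elimination. The rows $\beta$ of $(L_k)_{k\in K}$ then form a unit lower triangular matrix, so $\det H=\prod_{k\in K}\det D_k$.

Let $\|\cdot\|_*$ denote the sum of the singular values, which is a norm. An $m\times m$ matrix $X$ of rank at most $w$ satisfies $\|X\|_*\le\sqrt w\,\|X\|_F\le\sqrt w\,m\|X\|$. By Lemma 2.2,

$$\|H\|_*\le m\Big(\sqrt m\,\|A\|+4\sum_{k\notin K}w_k\sigma_k\Big).$$

Finally, $|\det H|\le(\|H\|_*/m)^m$ by the inequality of the arithmetic and geometric means. $\square$

**Theorem 3.2.** *Let $A\ne0$ be a real symmetric $n\times n$ matrix. The growth factor $g$, and also $\sum_k\|E_k\|/\|A\|$, is at most*

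(i) *$320\,n^{\frac12\ln n+4\ln\ln n+7}$ for Algorithm 2.3 ($n\ge10$);*

(ii) *$320\,n^{\frac12\ln n+7}$ for Algorithm 2.4 ($n\ge2$, $1<\theta\le2$).*

*Proof.* Assume that $\|A\|=1$. Let $x=\xi$ in case (i) and $x=1$ in case (ii). In both cases $\sigma_k>x$ implies $\sigma_k\le2\lambda_k$, and hence

$$(3.1)\qquad \sigma_k>x\ \Rightarrow\ |\det D_k|\ge(\sigma_k/8)^{w_k}.$$

Since $\sum_k\|E_k\|\le4n\max_k\sigma_k$, it is enough to prove

$$(3.2)\qquad \max_k\sigma_k\le80\,x\,n^{\frac12\ln n+6}.$$

We may suppose that some $\sigma_k$ exceeds $x$. Sort the steps with $\sigma_k>x$ by decreasing $\sigma_k$, and write each value $w_k$ times. This gives a list $s_1\ge\dots\ge s_p$ with $p\le n$. Call $t\in\{1,\dots,p\}$ *admissible* if $s_t$ is the last copy contributed by its step. Define

$$G_t=\frac1t\sum_{l\le t}\ln s_l,\qquad \psi(t)=\tfrac12\ln^2t+5\ln t,$$

and choose an admissible $m$ that maximizes $G_m+\psi(m)$.

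Let $t>m$ be admissible and put $z=t/m$. By the ordering of the list and the choice of $m$,

$$(t-m)\ln s_t\le tG_t-mG_m\le(t-m)G_m-t\,(\psi(t)-\psi(m)).$$

We have $\psi(t)-\psi(m)\ge(\ln m+5)\ln z$. Moreover, the inequality $\ln z\ge2(z-1)/(z+1)$ gives $\frac{z\ln z}{z-1}\ge1+\frac12\ln z$. Therefore

$$\ln s_t\le G_m-(\ln m+5)\big(1+\tfrac12\ln z\big)\le G_m-\ln m-5-2\ln z,$$

that is, $s_t\le e^{G_m-5}\,m/t^2$. This bound also holds for a nonadmissible $t>m$, because then $t+1$ is admissible and $s_t=s_{t+1}$. Summing, we obtain

$$\sum_{t>m}s_t\le e^{G_m-5}.$$

Now apply Lemma 3.1 to the steps that contribute $s_1,\dots,s_m$. By (3.1),

$$\tfrac18e^{G_m}\le\sqrt n+4nx+4e^{G_m-5}\le5nx+\tfrac1{16}e^{G_m},$$

so $e^{G_m}\le80nx$. If $t_0$ is the first admissible index, then

$$\ln s_1=G_{t_0}\le G_{t_0}+\psi(t_0)\le G_m+\psi(m)\le\ln(80nx)+\psi(n),$$

which is (3.2). $\square$

## 4. COMPUTATIONAL COST

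A single step may contain many moves, so we bound their total number. Besides the computation of $\|A\|$, both strategies spend $O(n)$ elementary operations per scan.

**Theorem 4.1.** *For every real symmetric matrix $A\neq0$ of order $n\ge10$, and for every choice of the starting indices, Algorithm 2.3 performs at most $14n$ scans. Hence it adds $O(n^2)$ elementary operations to the elimination.*

*Proof.* Assume that $\|A\|=1$. For $y\ge0$ define

$$K(y)=\{k:\sigma_k>n^y\},\qquad m(y)=\sum_{k\in K(y)}w_k,\qquad f(y)=\sum_kw_k\log_n^+(\sigma_k/n^y).$$

If $k\in K(y)$, then $|\det D_k|\ge(\sigma_k/(2n^2))^{w_k}$ by (2.2) and Lemma 2.2. Lemma 3.1 gives

$$\prod_{k\in K(y)}\Big(\frac{\sigma_k}{2n^2}\Big)^{w_k}\le(5n^{1+y})^{m(y)}.$$

Since $10n^3\le n^4$, it follows that $f(y)\le4m(y)$. This is also true when $K(y)$ is empty. The function $f$ is continuous and piecewise linear, with right derivative $-m(y)$. Thus $f(y)e^{y/4}$ is nonincreasing, and

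$$(4.1)\qquad f(0)\le4n,\qquad f(4\ln\ln n)\le\frac{4n}{\ln n}.$$

Consider the moves of step $k$. The first one ends at a value greater than 1, and none ends above $\sigma_k$. Every later move, from a value $\lambda$ to a value $\sigma$, is of one of three kinds.

- If $\sigma\le\xi$, then $\sigma>\varphi(\lambda)$ forces $\sigma>n\lambda$. There are at most $\log_n^+\sigma_k$ such moves.
- At most one move has $\lambda\le\xi<\sigma$.
- If $\lambda>\xi$, we use $\sigma>2\lambda$. There are at most $\log_2^+(\sigma_k/\xi)$ such moves.

So step $k$ uses at most $4+\log_n^+\sigma_k+\log_2^+(\sigma_k/\xi)$ scans. By (4.1), the total is at most

$$4n+f(0)+f(4\ln\ln n)\log_2n\le8n+\frac{4n}{\ln2}<14n.\qquad\square$$

This argument does not apply to Algorithm 2.4, whose searches may run through entries of arbitrarily small size. There we use ranks instead. Records that lie on the stack together give rise to a nonsingular matrix, and a few elimination steps, which form a perturbation of low rank, cannot make all their rows small.

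**Theorem 4.2.** *For every real symmetric matrix $A\ne0$ of order $n\ge2$ and every $\theta\in(1,2]$, Algorithm 2.4 performs $O(n\log_\theta n)$ scans, with an absolute implied constant. Hence it adds $O(n^2\log_\theta n)$ elementary operations to the elimination.*

*Proof.* Let $R$ be the total number of records pushed. We first reduce the problem to bounding $R$.

Each move multiplies the current value by more than $\theta$. Therefore, after a push, at most $\lceil\log_\theta25\rceil$ consecutive moves of the same step go unrecorded. If the stack is empty when the moves of a step begin, the first move is recorded. Otherwise the starting index comes from a used record $(i,j,\lambda,\sigma)$ lying immediately above the new top record $(i',j',\lambda',\sigma')$. The starting value is then at least $\lambda/(5n^2)\ge25\sigma'/(5n^2)$, so at most $\lceil\log_\theta(5n^2)\rceil$ initial moves go unrecorded. Each record is examined at most once. The number of scans is thus at most

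$$(4.2)\qquad n\big(2+\lceil\log_\theta(5n^2)\rceil\big)+R\big(2+\lceil\log_\theta25\rceil\big).$$

At most $n$ records are used. Since $A^{(q+1)}=0$, we may regard the records left at the end as discarded at the beginning of step $q+1$. Every discarded record was pushed in some step $b$ and discarded at the beginning of some step $d$, with $1\le b<d\le n+1$.

*Claim.* Let $J$ be an interval of $T$ consecutive integers. Suppose that $m_0$ discarded records are on the stack simultaneously, and that each has $b,d\in J$. Then $m_0<5T$.

To prove the claim, we may assume that $m_0\ge1$. Number these records $1,\dots,m_0$ from the bottom, and attach the number of a record as a subscript to its data $i,j,\lambda,\sigma,b,d$. Then $b_1\le\dots\le b_{m_0}$, and the rule for pushing gives $\lambda_{e'}\ge25^{e'-e}\sigma_e$ for $e<e'$.

The integers $z_e=e-b_e$ satisfy $z_{e+1}-z_e\le1$ and $z_{m_0}-z_1\ge m_0-T$. For each integer from $z_1$ to $\max_ez_e$, select the first record at which it is attained. This selects $m>m_0-T$ records, in increasing order. Renumber them $1,\dots,m$. The old numbers of the selected records $s<t$ differ by $(t-s)+(b_t-b_s)$. Since $r_{j_s}^{(b_s)}=\sigma_s$, it follows from (2.3) that

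$$(4.3)\qquad \lambda_t\ge25^{t-s}\,25^{b_t-b_s}\sigma_s\ge25^{t-s}\,r_{j_s}^{(b_t)}\qquad(s<t).$$

Define $m\times m$ matrices $X$ and $Y$ by

$$x_{st}=a^{(b_t)}_{j_si_t}/\lambda_t,\qquad y_{st}=a^{(d_t)}_{j_si_t}/\lambda_t .$$

By the definition of a move, $|x_{tt}|=1$ and $\|X\|\le1$. By (4.3), $|x_{st}|\le25^{s-t}$ for $s<t$. The matrix $(5^{t-s}x_{st})$ is similar to $X$, has diagonal entries $\pm1$, and has off-diagonal entries bounded by $5^{-|s-t|}$. By Gershgorin's theorem all its eigenvalues have modulus at least $1/2$, and so

$$(4.4)\qquad |\det X|\ge2^{-m}.$$

In particular the rows of $X$ are distinct. Hence the indices $j_s$ are distinct and $m\le n$.

The records were discarded, so $\|Y\|<1/(5n^2)$. Column $t$ of $X-Y$ is a multiple of column $i_t$ of $E_{b_t}+\dots+E_{d_t-1}$, restricted to the rows $j_1,\dots,j_m$. It therefore lies in the span of the columns of the matrices $C_k$, $k\in J$, $k\le q$, restricted to the same rows. Consequently $\operatorname{rank}(X-Y)\le2T$.

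Suppose that $m\ge4T$. Then at least $m/2$ singular values of $X$ are at most $\|Y\|_2\le1/(5n)$, and all of them are at most $n$. Thus

$$|\det X|\le n^{m/2}(5n)^{-m/2}=5^{-m/2},$$

which contradicts (4.4). Hence $m<4T$ and $m_0<5T$, proving the claim.

Now let $N$ be the power of 2 with $n+1\le N\le2n$. Assign each discarded record to the smallest dyadic subinterval $J$ of $\{1,\dots,N\}$ that contains its $b$ and $d$. Then $b$ lies in the left half of $J$ and $d$ in the right half. All records assigned to $J$ are therefore on the stack at the end of the last step of the left half, and by the claim there are fewer than $5|J|$ of them. The lengths of the dyadic intervals with at least two elements add up to $N\log_2N$. We conclude that

$$R\le n+10n\log_2(2n),$$

and the result follows from (4.2). $\square$

We can now remove the symmetry. The growth factor of a nonsymmetric matrix is defined in the same way, through the entries of the reduced matrices.

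**Corollary 4.3.** *Let $B$ be a real nonsingular $n\times n$ matrix, $n\ge5$. GE with deterministic row and column exchanges can compute a factorization $PBQ=LDU$, with $P,Q$ permutation matrices, $D$ diagonal and $L,U$ unit triangular, in either of the following ways.*

(i) *The pivot search takes $O(n^2)$ operations and the growth factor is at most $n^{\frac12\ln n+O(\ln\ln n)}$.*

(ii) *Given $\theta\in(1,2]$, the pivot search takes $O(n^2\log_\theta n)$ operations, $\|L\|\le\theta$, $\|U\|\le\theta$, and the growth factor is at most $n^{\frac12\ln n+O(1)}$.*

*In each case the bound on the growth factor also holds for $\big\|\,|L|\,|D|\,|U|\,\big\|/\|B\|$.*

*Proof.* Apply Algorithm 2.3 or Algorithm 2.4 to the matrix

$$A=\begin{pmatrix}0&B^T\\ B&0\end{pmatrix}$$

of order $2n$. Its rows correspond to the columns and rows of $B$, and the moves alternate between the two kinds. As the diagonal is zero, case (III.C) applies and selects a row and a column of $B$ that meet in a nonzero entry. The matrix $A^{(2)}$ has the same form as $A$, with $B$ replaced by the result of one step of GE on that entry. By induction the whole process is GE on $B$, and $A$ need not be formed. Null steps do not occur because $B$ is nonsingular.

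The bounds on growth and cost follow from Theorems 3.2, 4.1 and 4.2 with $2n$ in place of $n$. In (ii), the pivot has modulus $\lambda_k$, while the entries of its row and column are bounded by $\sigma_k\le\theta\lambda_k$. This gives $\|L\|,\|U\|\le\theta$. Finally, up to the permutations, $|L|\,|D|\,|U|$ is the lower left block of $\sum_k|E_k|$, which is covered by Theorem 3.2. $\square$

The next example shows how Algorithm 2.3 treats the classical bad case for partial pivoting.

**Example 4.4.** Let $B$, of order $n\ge6$, have entries $1$ on the diagonal and in the last column, $-1$ below the diagonal and $0$ elsewhere. Partial pivoting gives growth $2^{n-1}$.

Apply Corollary 4.3 (i), starting always from the first active column. Here $\varphi(1)=2n$, so the strategy agrees with partial pivoting until the first step $k$ with $2^{k-1}>2n$. It then makes one move and pivots on the entry $(k,n)$. From then on, the first active column consists of entries $-2$, the other active entries keep their original values, and no further move is made. The growth factor is $2^{k-1}\le4n$.

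The last example shows that Theorem 4.2 fails without the stack.

**Example 4.5.** Let $n$ be even, and let $A$ be symmetric and tridiagonal, with zero diagonal and $a_{i,i+1}=3^i$. Apply Algorithm 2.1 with $\varphi(\lambda)=2\lambda$, starting always from the first active index. The first step makes $n-2$ moves and selects $\{n-1,n\}$. The active part that remains is the matrix of the same form of order $n-2$. The total number of moves is therefore $n(n-2)/4$, whereas Algorithm 2.4 with $\theta=2$ needs only $O(n\log n)$ scans on this and on every other symmetric matrix.

## REFERENCES

[1] C. Ashcraft, R. G. Grimes and J. G. Lewis, *Accurate symmetric indefinite linear equation solvers*, SIAM J. Matrix Anal. Appl. **20** (1998), 513–561.

[2] P. Azimzadeh, *A fast and stable test to check if a weakly diagonally dominant matrix is a nonsingular M-matrix*, Math. Comp. **88** (2019), 783–800.

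[3] A. Bisain, A. Edelman and J. Urschel, *A new upper bound for the growth factor in Gaussian elimination with complete pivoting*, Bull. London Math. Soc. **57** (2025).

[4] J. R. Bunch, *Analysis of the diagonal pivoting method*, SIAM J. Numer. Anal. **8** (1971), 656–680.

[5] J. R. Bunch and L. Kaufman, *Some stable methods for calculating inertia and solving symmetric linear systems*, Math. Comp. **31** (1977), 163–179.

[6] J. R. Bunch and B. N. Parlett, *Direct methods for solving symmetric indefinite systems of linear equations*, SIAM J. Numer. Anal. **8** (1971), 639–655.

[7] Y. Feng, J. Xiao and M. Gu, *Randomized complete pivoting for solving symmetric indefinite linear systems*, SIAM J. Matrix Anal. Appl. **39** (2018), 1616–1641.

[8] L. V. Foster, *The growth factor and efficiency of Gaussian elimination with rook pivoting*, J. Comput. Appl. Math. **86** (1997), 177–194.

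[9] P. E. Gill, W. Murray and M. A. Saunders, *SNOPT: An SQP algorithm for large-scale constrained optimization*, SIAM Rev. **47** (2005), 99–131.

[10] N. J. Higham, *Accuracy and stability of numerical algorithms* (2nd edition), SIAM, Philadelphia, 2002.

[11] C. Melgaard and M. Gu, *Gaussian elimination with randomized complete pivoting*, arXiv:1511.08528 (2015).

[12] F. Murtagh, *A survey of recent advances in hierarchical clustering algorithms*, Comput. J. **26** (1983), 354–359.

[13] L. Neal and G. Poole, *A geometric analysis of Gaussian elimination. II*, Linear Algebra Appl. **173** (1992), 239–264.

[14] J. M. Peña, *A stable test to check if a matrix is a nonsingular M-matrix*, Math. Comp. **73** (2004), 1385–1392.

[15] R. Shah and J. Urschel, *Entry growth in Gaussian elimination*, arXiv:2608.19189 (2026).

[16] J. H. Wilkinson, *Error analysis of direct methods of matrix inversion*, J. Assoc. Comput. Mach. **8** (1961), 281–330.
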